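# Entropy of marginals and Talagrand's convex hull inequality

Claude

*Autonomous unpublished manuscript*

## Introduction.

Johnson and Schechtman [JS], extending a theorem of Talagrand [T1] on the cube, considered a product $P$ of probability measures on finite subsets of normed spaces, each subset of diameter at most one. For the distance $\phi_A$, in the $\ell_2$-sum, to the convex hull of a set $A$ they obtained

$$\mathbf E e^{\phi_A^2/4}\le \frac1{P(A)}.\tag{1}$$

Talagrand [T2, §4.2] later proved that

$$\log \mathbf E e^{\lambda\phi_A^2/2}\le \frac{\lambda}{1-\lambda}\log\frac1{P(A)},\qquad 0<\lambda<1.\tag{2}$$

Other proofs, and versions with non-quadratic costs, can be found in [Mau], [Mar], [D], [Sa] and [GRST]. The coefficient in (2) cannot be lowered.

We show that $\log(1/P(A))$ can nevertheless be replaced by a smaller quantity. Let $H_k$ be the average relative entropy of the $k$-dimensional marginals of $P(\cdot\,|A)$. The increments $\Delta_k=H_k-H_{k-1}$, $1\le k\le n$, are nonnegative and add up to $\log(1/P(A))$. Under the hypotheses of (1), our main theorem gives

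$$\log \mathbf E e^{\phi_A^2/4}\le\min\Big\{\frac1n\Big(\sum_{k=1}^n\sqrt{\Delta_k}\Big)^2,\ \ \frac12\Big(\log\frac1{P(A)}+n\Delta_1\Big)\Big\},\tag{3}$$

and it improves (2) in the same way. The bound (3) is strictly better than (1) unless $A$ is a product set, and its right side can be smaller than $\log(1/P(A))$ by a factor of order $n$.

Two sharp inequalities accompany it. If conditioning on $A$ preserves the one-dimensional marginals, the $1/4$ in (1) becomes $1/2$. If instead the factors are symmetric measures on finite subsets of unit balls, then every set $A$ satisfies

$$\mathbf E \exp\frac{\phi_A^2(x)+\phi_A^2(-x)}8\le\frac1{P(A)}.\tag{4}$$

In that setting (1) only bounds $\mathbf Ee^{\phi_A^2/16}$. We close with an application to random selections of prescribed size.

The proof is a coupling argument of the kind introduced by Marton [Mar], with two additions. First, the coordinates of the two measures are revealed in opposite orders. This was suggested by the time reversal of Brownian motion in Courtade, Fathi and Mikulincer [CFM]. For Gaussian measure, the passage from $1/4$ to $1/2$ for symmetric or centered sets is a known consequence of the functional Blaschke–Santaló inequality; see [L] and [F, Theorem 4.1]. Second, we average over all orders before taking norms. The resulting sum of square roots resembles the integral of the square root of Fisher information in Otto and Villani [OV]. The averages $H_k$ go back to Han [H].

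## The main results.

Fix finite subsets $\Omega_i$ of normed spaces $X_i$, $1\le i\le n$, and probability measures $P_i$ charging every point of $\Omega_i$. Put

$$X=\Big(\sum_{i=1}^n\oplus X_i\Big)_2,\qquad \Omega=\prod_i\Omega_i,\qquad P=\prod_iP_i,\qquad \phi_A(x)=d(x,\operatorname{conv}A),$$

where $A\subseteq\Omega$ is nonempty.

For a probability $\nu$ on $\Omega$, let $\nu_S$ be its marginal on the coordinates in $S$. The letter $H$ denotes entropy relative to the corresponding marginal of $P$; thus $H(\nu_S)=\sum\nu_S\log(\nu_S/P_S)$. Set

$$H_k(\nu)=\binom nk^{-1}\sum_{|S|=k}H(\nu_S),\qquad \Delta_k(\nu)=H_k(\nu)-H_{k-1}(\nu).$$

If $\zeta$ has law $\nu$ and $i\notin S$, let $\nu_{i|S}$ be the conditional law of $\zeta_i$ given $(\zeta_j)_{j\in S}$. This is a random measure with mean $\nu_i$. By the chain rule, $\Delta_k(\nu)$ is the average of $\mathbf EH(\nu_{i|S})$ over all such pairs $(i,S)$ with $|S|=k-1$. Since $H$ is convex,

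$$\Delta_k(\nu)\ge\Delta_1(\nu)=\frac1n\sum_iH(\nu_i)\ge0,\qquad\sum_k\Delta_k(\nu)=H(\nu).\tag{5}$$

**Theorem 1.** *Assume that each $\Omega_i$ has diameter at most one. Let $\nu$ be a probability measure on $A$ and write $\Delta_k=\Delta_k(\nu)$. If $\alpha_1,\dots,\alpha_n\in(0,1]$ have harmonic mean $\lambda$ and arithmetic mean $\alpha$, then*

$$\log\mathbf Ee^{\lambda\phi_A^2/2}\le\sum_{k=1}^n\alpha_k\Delta_k+\frac{\alpha^2}{1-\alpha}\,n\Delta_1 .$$

*When $\alpha=1$ we assume that $\Delta_1=0$ and omit the last term.*

**Remark 2:** For $\nu=P(\cdot\,|A)$ we have $H(\nu)=\log(1/P(A))$, so equal weights and (5) give back (1) and (2). Talagrand's convex distance [T2] is the case in which each $\Omega_i$ is the unit vector basis of some $\ell_\infty^m$.

**Proof:** For probabilities $p,q$ on $\Omega_i$ we use the barycentric cost of [GRST],

$$T_i(p,q)=\min\mathbf E\|U-\mathbf E(V|U)\|^2,$$

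where the minimum is over pairs $(U,V)$ with marginals $p$ and $q$. Given a probability $\rho$ on $\Omega$, put

$$\tau_k=\sum_{i=1}^n\operatorname{Ave}\ \mathbf E\,T_i(\rho_{i|R},\nu_{i|S}).$$

The average is over the partitions of $\{1,\dots,n\}\setminus\{i\}$ into $R$ and $S$ with $|S|=k-1$. The two random measures are taken to be *independent*.

**Claim A:** Whatever the diameters of the $\Omega_i$,

$$\Big(\int\phi_A^2\,d\rho\Big)^{1/2}\le\frac1n\sum_k\sqrt{\tau_k}.$$

**Claim B:** If $\Omega_i$ has diameter at most one and $p,q$ are independent random probabilities on $\Omega_i$ with means $\bar p,\bar q$, then

$$\mathbf ET_i(p,q)\le2\mathbf EH(p)+2\mathbf EH(q)+4\sqrt{H(\bar p)H(\bar q)}.$$

We first deduce the theorem. Claim A and the Cauchy–Schwarz inequality give

$$\lambda\int\phi_A^2\,d\rho\le\frac1n\sum_k\alpha_k\tau_k.\tag{6}$$

Write $\Delta'_k=\Delta_k(\rho)$. Claim B, with Cauchy–Schwarz in the sum over $i$, gives

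$$\tau_k\le2n\Big(\Delta'_{n+1-k}+\Delta_k+2\sqrt{\Delta_1'\Delta_1}\Big).$$

Choose $\rho$ proportional to $e^{\lambda\phi_A^2/2}P$. Applying (5) to $\rho$, we get

$$\begin{aligned}
\log\mathbf Ee^{\lambda\phi_A^2/2}&=\frac\lambda2\int\phi_A^2\,d\rho-H(\rho)\\
&\le\sum_k\alpha_k\Delta_k+2n\alpha\sqrt{\Delta_1'\Delta_1}-\sum_k(1-\alpha_k)\Delta'_{n+1-k}\\
&\le\sum_k\alpha_k\Delta_k+n\Big(2\alpha\sqrt{\Delta_1'\Delta_1}-(1-\alpha)\Delta_1'\Big).
\end{aligned}$$

Maximizing over $\Delta_1'\ge0$ yields the theorem.

To prove Claim A, begin with the natural order of the coordinates. Let $p_i=\rho(\cdot\,|x_{<i})$ and $q_i=\nu(\cdot\,|y_{>i})$ be the conditional laws of the $i$-th coordinate, defined arbitrarily when the condition has probability zero. Let $\pi_i(\cdot,\cdot\,|x_{<i},y_{>i})$ be a coupling which attains $T_i(p_i,q_i)$, and set

$$\pi(x,y)=\prod_{i=1}^n\pi_i(x_i,y_i\,|\,x_{<i},y_{>i}).$$

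The variable $y_1$ occurs only in the first factor, and summing over it turns that factor into $p_1(x_1)$. After this, $y_2$ occurs only in the second factor, and so on. Hence

$$\sum_{y_1,\dots,y_{i-1}}\pi(x,y)=\rho(x_{<i})\prod_{j\ge i}\pi_j(x_j,y_j\,|\,x_{<j},y_{>j}).\tag{7}$$

Summing (7) in the same way over $x_n,x_{n-1},\dots,x_{i+1}$ leaves

$$\rho(x_{<i})\ \pi_i(x_i,y_i\,|\,x_{<i},y_{>i})\ \nu(y_{>i}).\tag{8}$$

The cases $i=n$ and $i=1$ show that $\pi$ is the law of a pair $(\xi,\zeta)$ with marginals $\rho$ and $\nu$. By (8), $\xi_{<i}$ and $\zeta_{>i}$ are independent, and given both of them $(\xi_i,\zeta_i)$ has law $\pi_i$. By (7), the law of $\zeta_i$ given $(\xi,\zeta_{>i})$ is $\pi_i(\xi_i,\cdot)/p_i(\xi_i)$. Jensen's inequality now gives

$$\mathbf E\|\xi_i-\mathbf E(\zeta_i|\xi)\|^2\le\mathbf E\|\xi_i-\mathbf E(\zeta_i|\xi,\zeta_{>i})\|^2=\mathbf ET_i(\rho_{i|R},\nu_{i|S}),\tag{9}$$

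where $R$ and $S$ consist of the indices before and after $i$, and the two random measures are independent.

Carry out this construction for every ordering $\omega$ of the coordinates, and put $w^\omega(x)=x-\mathbf E(\zeta|\xi=x)$. Let $w$ be the average of the $w^\omega$. Since $\zeta\in A$, we have $x-w(x)\in\operatorname{conv}A$, so $\phi_A\le\|w\|$ on the support of $\rho$.

Define $w^{(k)}$ coordinate by coordinate: $w_i^{(k)}$ is the average of $w_i^\omega$ over the orderings in which exactly $k-1$ indices follow $i$. Then $w=\frac1n\sum_kw^{(k)}$. By (9) and convexity, $\int\|w^{(k)}\|^2d\rho\le\tau_k$. The triangle inequality in $L_2(\rho;X)$ proves Claim A.

For Claim B, couple $p$ and $q$ so that the mass $\min(p,q)$ stays in place. Given $U=z$, the probability that $V\ne z$ is $(1-q(z)/p(z))_+$. As the diameter is at most one,

$$T_i(p,q)\le c(p,q):=\sum_z\psi(p(z),q(z)),\qquad\psi(s,t)=\frac{(s-t)_+^2}s,\quad\psi(0,t)=0.$$

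The function $\psi$ is continuous on $[0,\infty)^2$, is $C^1$ in the interior, and vanishes for $s\le t$. For $0<t<s$,

$$\psi_{ss}=\frac{2t^2}{s^3}\le\frac2s,\qquad\psi_{tt}=\frac2s\le\frac2t.$$

Therefore $2H(p)+2H(q)-c(p,q)$ is convex in each of $p$ and $q$ separately. By independence, its expectation is at least its value at $(\bar p,\bar q)$. It remains to check Marton's inequality

$$\sqrt{c(\bar p,\bar q)}\le\sqrt{2H(\bar p)}+\sqrt{2H(\bar q)}.$$

With $h(s,m)=s\log(s/m)-s+m$, this follows from the triangle inequality in $\ell_2$ and the estimate

$$\frac{s-t}{\sqrt s}\le\sqrt{2h(s,m)}+\sqrt{2h(t,m)}\qquad(0\le t<s,\ m>0).\tag{10}$$

Taylor's formula gives $2h(s,m)\ge(s-m)^2/\max(s,m)$, and likewise for $t$. This proves (10) when $m\le s$. When $m>s$ we have $2h(t,m)\ge2h(t,s)\ge(s-t)^2/s$. ∎

**Corollary 3.** *Assume that each $\Omega_i$ has diameter at most one. Take $\nu=P(\cdot\,|A)$ and put*

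$$L=\log\frac1{P(A)},\qquad\Lambda=\frac1n\Big(\sum_k\sqrt{\Delta_k}\Big)^2,\qquad J=\sum_iH(\nu_i).$$

*Then $J\le\Lambda\le L$, and $\Lambda<L$ unless $A$ is a product set. For $0<\lambda<1$ and $t>0$,*

$$\log\mathbf Ee^{\lambda\phi_A^2/2}\le\frac\lambda{1-\lambda}\Lambda,\qquad P\big(\phi_A>\sqrt{2\Lambda}+t\big)\le e^{-t^2/2},\tag{11}$$

$$\log\mathbf Ee^{\lambda\phi_A^2/2}\le\lambda L+\frac{\lambda^2}{1-\lambda}J.\tag{12}$$

*If $\nu_i=P_i$ for all $i$, then*

$$\mathbf Ee^{\phi_A^2/2}\le\frac1{P(A)}.\tag{13}$$

**Proof:** The inequalities $J\le\Lambda\le L$ follow from (5) and Cauchy–Schwarz. If $\Lambda=L$, all the $\Delta_k$ are equal, so $L=J$. But $L-J$ is the entropy of $\nu$ relative to $\prod\nu_i$. Hence $\nu$ is a product measure and its support $A$ is a product set.

Equal weights in Theorem 1 give (12) and (13). For (11), fix $\varepsilon>0$ and define $\alpha_k$ by

$$\frac{1-\alpha_k}{\alpha_k}=\frac{1-\lambda}\lambda\cdot\frac{n\sqrt{\Delta_k+\varepsilon}}{\sum_j\sqrt{\Delta_j+\varepsilon}}.$$

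These weights have harmonic mean $\lambda$. Since $x^2/(1-x)$ is convex and $\Delta_1\le\Delta_k$, the bound in Theorem 1 is at most

$$\sum_k\Big(\alpha_k+\frac{\alpha_k^2}{1-\alpha_k}\Big)\Delta_k=\sum_k\frac{\alpha_k\Delta_k}{1-\alpha_k}\le\frac\lambda{1-\lambda}\cdot\frac1n\Big(\sum_k\sqrt{\Delta_k+\varepsilon}\Big)^2.$$

Let $\varepsilon\to0$. The tail bound is Chebyshev's inequality with $\lambda=t/(t+\sqrt{2\Lambda})$; it is trivial if $\Lambda=0$. ∎

The choice $\lambda=1/2$ gives (3). For symmetric factors, Claim B has a counterpart in which the radius takes the place of the diameter. It leads to the following.

**Theorem 4.** *Assume that each $\Omega_i$ is a symmetric subset of the unit ball of $X_i$ and that each $P_i$ is symmetric. Let $A$ be any nonempty subset of $\Omega$ and $\nu$ a probability on $A$. If $\alpha_1,\dots,\alpha_n\in(0,1]$ have harmonic mean $\lambda$, then*

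$$\log\mathbf E\exp\Big(\frac\lambda8\big(\phi_A^2(x)+\phi_A^2(-x)\big)\Big)\le\sum_k\alpha_k\Delta_k(\nu).$$

*In particular, (4) holds.*

**Proof:** Write $\check q(z)=q(-z)$.

**Claim C:** $\ T_i(p,q)+T_i(p,\check q)\le8H(p)+8H(q)$ for all probabilities $p,q$ on $\Omega_i$.

Let $\rho$ have density proportional to the exponential in the statement. It is symmetric, so $\rho_{i|R}$ has the same distribution as its reflection. Since $T_i(\check p,q)=T_i(p,\check q)$, the claim gives $\tau_k\le4n(\Delta_{n+1-k}(\rho)+\Delta_k(\nu))$. The left side in the theorem equals $\frac\lambda4\int\phi_A^2\,d\rho-H(\rho)$, and (5) and (6) give the result.

We turn to the claim. Divide $\Omega_i$ into pairs $\{z,-z\}$. The origin, if present, is treated as two opposite points which share its mass equally; this changes no entropy and cannot decrease $T_i$. On each pair write

$$p(\pm z)=s\,\frac{1\pm a}2,\qquad q(\pm z)=t\,\frac{1\pm b}2,\qquad B=sa^2+tb^2+\frac{(s-t)^2}{s+t},$$

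ignoring pairs with $s=t=0$. Let $\kappa(a)\ge a^2/2$ be the entropy of $(\frac{1+a}2,\frac{1-a}2)$ relative to $(\frac12,\frac12)$. The sum of the entropies of two measures relative to a third is smallest when the third is their average. Apply this to the measures induced on the set of pairs. The chain rule then gives

$$H(p)+H(q)\ge\sum_{\rm pairs}\Big(s\kappa(a)+t\kappa(b)+(s+t)\kappa\Big(\frac{s-t}{s+t}\Big)\Big)\ge\frac12\sum_{\rm pairs}B.\tag{14}$$

Couple $p$ and $q$ as follows. On a pair with $s\ge t$, keep $\min(p,q)$ in place, fill any deficit at one point from the opposite point, and export the surplus $s-t$. On a pair with $s<t$, do the same with $(s/t)q$ in place of $q$. Such a pair exports nothing, and the measure $(1-s/t)q$ on it remains unfilled. Every point sends its exported mass to the unfilled measure proportionally.

The unfilled measure has total mass $W=\sum(t-s)_+$. The norm $\beta$ of its barycenter satisfies $W\beta^2\le\sum(t-s)_+b^2$ (take $\beta=0$ if $W=0$). If a point exports a fraction $e$ of its mass and sends a fraction $f$ to the opposite point, then at that point

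$$\|U-\mathbf E(V|U)\|^2\le(e+2f+e\beta)^2\le\frac{2(e+2f)^2}{2-e}+2e\beta^2.$$

Let $F$ be the integral of $(e+2f)^2/(2-e)$ over a pair with respect to $p$. Then

$$T_i(p,q)\le2\sum F+2\sum(t-s)_+b^2.$$

The same holds for $\check q$, with corresponding quantities $\check F$. We shall show that

$$F+\check F\le2B\qquad\text{if } s\ge t.\tag{15}$$

On a pair with $s<t$, (15) applied to $(s/t)q$ gives $F+\check F\le2s(a^2+b^2)$. Thus $T_i(p,q)+T_i(p,\check q)\le4\sum B$, and (14) proves the claim.

In (15) we may assume that $s=1$ and $a\ge0$. If $t=0$ then $F=\check F=1\le B$, so let $t>0$. Put $\theta=1-t$ and $u=t|b|\le t$. The numbers $F,\check F$ are the values at $v=\pm u$ of

$$F(v)=\begin{cases}\dfrac{(a-v)^2}{t+a}&\text{if }a-v>\theta,\\[2mm] \dfrac{(a-v)^2}{t-a}&\text{if }v-a>\theta,\\[2mm] \dfrac{\theta^2}{1+t}+\dfrac{4(ta-v)^2}{(1+t)\big((1+t)^2-(a+v)^2\big)}&\text{if }|a-v|\le\theta,\end{cases}$$

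with $0/0=0$. In the third case $f=0$, and $F(v)$ is the sum of $(p-q)^2/(p+q)$ over the pair; in particular $F(v)\le\theta$ there. For either sign of $v$,

$$B=a^2+\frac{u^2}t+\frac{\theta^2}{1+t}=\frac{(a+v)^2+(ta-v)^2/t+\theta^2}{1+t}.\tag{16}$$

Put $d=a+u$. If $d\le\theta$, then $(1+t)^2-(a+v)^2\ge4t$, so $F(v)\le B$ for both signs. Assume from now on that $d>\theta$, so that $F(-u)=d^2/(t+a)$.

If $a-u>\theta$, then $t+a\ge1$ and $F(u)+F(-u)=2(a^2+u^2)/(t+a)\le2B$.

If $u-a>\theta$, then

$$F(u)+F(-u)=\frac{2u^2}t+\frac{2a^2(t-u)^2}{t(t+a)(t-a)}\le2B,$$

because $0\le t-u\le t-a$ and $t-u\le t-\theta\le t^2$.

Finally let $|a-u|\le\theta$, and write

$$F(-u)=\frac{2d^2+\gamma}{1+t},\qquad\gamma=\frac{d^2(\theta-2a)}{t+a}.$$

Suppose that $d\le1$. Then $(1+t)^2-d^2\ge2t$, so $(1+t)F(u)\le\theta^2+2(ta-u)^2/t$. Also $\gamma\le\theta^2$, since $d\le t+a$ and $d\le\theta+2a$. Now (16) gives (15).

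Suppose that $d>1$. Then $a>\theta$ and $2a\ge d-\theta>t$, so

$$\gamma\le-\frac a{t+a}\le-\frac13\le3\theta^2-2\theta.$$

Together with $F(u)\le\theta$, this gives $(1+t)(F(u)+F(-u))\le2d^2+2\theta^2$, and (15) follows again. ∎

**Remark 5:** The bound (11) can have the right order when (1) is far from it. Let $P$ be uniform on $\{0,1\}^n$, where $n=mr$ and $r\ge2$. Let $A$ consist of the vectors with even sum on each of $m$ disjoint blocks of length $r$. Then $L=m\log2$. Under $\nu$, a coordinate is determined if the rest of its block is known, and is uniform otherwise. Hence $\Delta_k\le(k/n)^{r-1}\log2$ and

$$\Lambda\le\frac{\log2}n\Big(1+\frac{2n}{r+1}\Big)^2\le\frac{9L}r.$$

On the other hand, an odd block is at $\ell_1$-distance at least one from the convex hull of the even ones, so it contributes at least $1/r$ to $\phi_A^2$. Thus $\log\mathbf Ee^{\phi_A^2/4}\ge m/(8r)$.

**Remark 6:** In (13) and in (4), the constant in the exponential cannot be raised, and the power of $1/P(A)$ cannot be lowered, even at the cost of a constant factor.

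To see this for (13), take $\{0,1\}^n$ with $n=m^2$ and $P_i\{1\}=\eta$. Let $N=\sum x_i$ and $A=\{m\le N\le m+\varepsilon\sqrt m\}$, where $0<\varepsilon\le1$. By continuity there is an $\eta$ with $\mathbf E(N|A)=n\eta$, and then $\nu_i=P_i$ for all $i$. As $m\to\infty$, the variable $Z=(N-n\eta)/\sqrt m$ tends in law to a standard Gaussian $g$, and $\liminf P(A)\ge\varepsilon/5$. Cauchy–Schwarz on the coordinates where $x_i=1$ gives $\phi_A^2\ge(Z-\varepsilon)_+^2\,m/N$. By Fatou's lemma,

$$\liminf\mathbf Ee^{c\phi_A^2}\ge\mathbf Ee^{c(g-\varepsilon)_+^2}.$$

The right side is infinite for $c>1/2$ and at least $1/(5\varepsilon)$ for $c=1/2$.

For (4), use independent uniform signs, $Z=\sum x_i/\sqrt n$ and $A=\{|Z|\le\varepsilon\}$. If $N$ counts the plus signs, then $\phi_A^2(\pm x)\ge(Z-\varepsilon)_+^2\,n/N$ and $n/N\to2$ in probability, so the same computation applies.

The coefficient $\lambda/(1-\lambda)$ in (2) and (11) is also optimal. In the first example take instead $\eta=1/m$ and $A=\{N\le m-u\sqrt m\}$. The limiting lower bound is $\log\mathbf Ee^{\lambda(g+u)_+^2/2}\sim\frac\lambda{1-\lambda}\frac{u^2}2$ as $u\to\infty$, while the limit of $L$ is asymptotic to $u^2/2$. We do not claim that the coefficient of $L$ in (12) is optimal when $\lambda<1$ and $J=0$.

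## An application.

**Lemma 7.** *Let all the factors equal $(\Omega_1,P_1)$, where $\Omega_1$ has $m$ points and each $nP_1(z)$ is an integer. Let $\Sigma$ be the set of sequences in which every $z$ occurs exactly $nP_1(z)$ times. If $A\subseteq\Sigma$ and $|A|=a|\Sigma|>0$, then*

$$\sqrt\Lambda\le\sqrt{\log(1/a)}+2\sqrt{m-1}.$$

**Proof:** Here $\nu=P(\cdot\,|A)$ is uniform on $A$. Let $\mu$ be uniform on $\Sigma$. Then

$$H(\nu_S)=\int\log\frac{\nu_S}{\mu_S}\,d\nu+\int\log\frac{\mu_S}{P_S}\,d\nu.$$

The average of $\log(\mu_S/P_S)$ over $|S|=k$ is invariant under permutations of the coordinates. It is therefore constant on $\Sigma$, with value $H_k(\mu)$. The first integral increases with $S$, from $0$ to $\log(1/a)$. Consequently

$$\Delta_k(\nu)=\delta_k+\Delta_k(\mu),\qquad\delta_k\ge0,\qquad\sum_k\delta_k=\log(1/a).$$

We estimate $\Delta_k(\mu)$ as in Stam [St]. Given $k-1$ coordinates, the law $q$ of another one is the empirical distribution of the remaining $j=n-k+1$ coordinates. These form a sample without replacement, so $q(z)$ has mean $P_1(z)$ and variance at most $P_1(z)(1-P_1(z))/j$. Hence

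$$\Delta_k(\mu)=\mathbf EH(q)\le\sum_z\frac{\operatorname{Var}q(z)}{P_1(z)}\le\frac{m-1}j.$$

The lemma follows from $\sum_k\sqrt{\delta_k}\le\sqrt{n\log(1/a)}$ and $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. ∎

**Theorem 8.** *Let $0<\eta<1$ with $\eta n$ an integer, and let $P$ be the law of $n$ independent $0,1$-valued variables of mean $\eta$. Let $f$ be convex on $[0,1]^n$, with Euclidean Lipschitz constant $\sigma$. Suppose that $f\le M$ on a proportion $a>0$ of the $0,1$-vectors with exactly $\eta n$ ones. Then for all $t>0$,*

$$P\Big(f>M+\sigma\big(\sqrt{2\log(1/a)}+\sqrt8+t\big)\Big)\le e^{-t^2/2}.$$

**Proof:** Let $A$ be the set of these vectors. By convexity $f\le M$ on $\operatorname{conv}A$, so $f\le M+\sigma\phi_A$. Apply (11) and Lemma 7 with $m=2$. ∎

**Remark 9:** For fixed $\eta$, this set $A$ has $\log(1/P(A))=\log(1/a)+\frac12\log n+O(1)$, so a direct use of (1) or (2) gives a bound which deteriorates with $n$. Concentration for sampling without replacement is of course available by other means, for instance from the inequality for permutations in [T2, §5]. The example shows that Theorem 1 can give dimension-free estimates for sets whose measure tends to zero.

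## References

[CFM] T. A. Courtade, M. Fathi and D. Mikulincer, Stochastic proof of the sharp symmetrized Talagrand inequality, arXiv:2407.09465.

[D] A. Dembo, Information inequalities and concentration of measure, Ann. Probab. 25 (1997), 927–939.

[F] M. Fathi, A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure, Electron. Commun. Probab. 23 (2018).

[GRST] N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, Kantorovich duality for general transport costs and applications, J. Funct. Anal. 273 (2017), 3327–3405.

[H] T. S. Han, Nonnegative entropy measures of multivariate symmetric correlations, Inform. and Control 36 (1978), 133–156.

[JS] W. B. Johnson and G. Schechtman, Remarks on Talagrand's deviation inequality for Rademacher functions, Lecture Notes in Math. 1470, Springer (1991), 72–77.

[L] J. Lehec, The symmetric property $(\tau)$ for the Gaussian measure, Ann. Fac. Sci. Toulouse 17 (2008), 357–370.

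[Mar] K. Marton, A measure concentration inequality for contracting Markov chains, Geom. Funct. Anal. 6 (1996), 556–571.

[Mau] B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991), 188–197.

[OV] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173 (2000), 361–400.

[Sa] P.-M. Samson, Infimum-convolution description of concentration properties of product probability measures, with applications, Ann. Inst. H. Poincaré Probab. Statist. 43 (2007), 321–338.

[St] A. J. Stam, Distance between sampling with and without replacement, Statist. Neerlandica 32 (1978), 81–91.

[T1] M. Talagrand, An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities, Proc. Amer. Math. Soc. 104 (1988), 905–909.

[T2] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IHÉS 81 (1995), 73–205.
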